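\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\DeclareMathOperator{\Vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Def}{\textbf{Definition}}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{Prop}{\textbf{Proposition}}

\begin{document}
\title{The Optimal Number of Measurements for Volume-Based Stable Embedding of Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Zhang, Li and Wang introduced a volume-based counterpart of the restricted isometry property. For the sparse signal model, it requires an $M\times N$ matrix to multiply the volumes of all $d$-dimensional parallelotopes spanned by jointly $k$-sparse vectors by a common factor, up to an error $e^{\pm\eps}$. For $d=k$, earlier sufficient conditions on $M$ are at least quadratic in $k$. We prove that the optimal number of measurements is of order $k^{3/2}\sqrt{\log N}/\eps$ whenever $0<\eps\le1$ and $(k^3/\eps^2)^{1+\gamma}\le N\le e^k$, for any fixed $\gamma>0$. The lower bound holds for every matrix. Equivalently, it bounds the rank of any positive semidefinite matrix whose $k\times k$ principal minors are nearly equal. Gaussian matrices miss the optimum by a polynomial factor, but attain it once their columns are normalized. We show that the same number of measurements is necessary and sufficient for preserving the product of principal sines between coordinate subspaces, and that Gaussian matrices are optimal for this task. Finally, we determine the optimal order for every $1\le d\le k$. The main lower bound combines real-rootedness of the volume polynomial with an entropy argument and a change of measure.
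\end{abstract}

\begin{IEEEkeywords}
stable embedding, RIP, volume, Grassmann manifold, principal angle, stable polynomial
\end{IEEEkeywords}

\section{Introduction}

In Compressive Sensing (CS), a $k$-sparse vector $\bm x\in\R^N$ is observed through $\bm y=\bm\Phi\bm x$, where $\bm\Phi\in\R^{M\times N}$ has few rows. The usual requirement on $\bm\Phi$ is the \textit{Restricted Isometry Property} (RIP) \cite{CT}, namely that
\[
(1-\delta)\|\bm x\|_2^2\le\|\bm\Phi\bm x\|_2^2\le(1+\delta)\|\bm x\|_2^2
\]
for all such $\bm x$. For fixed $\delta$, a Gaussian matrix achieves this with $O(k\log(N/k))$ rows, and no matrix does better in order of magnitude \cite{BDDW}. The sufficient condition extends to general unions of subspaces \cite{BD}.

Shi, Zhang, Li and Wang \cite{Shi} asked what happens to the subspaces themselves. They regarded a signal as a point of a Grassmann manifold, replaced length by $d$-dimensional volume, and measured the separation of two signals by the product of their principal sines. Their definition allows all volumes to be multiplied by a common factor. For the sparse model and fixed accuracy, their sufficient condition for Gaussian matrices is
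\begin{equation}\label{shi}
M=O\big(dk\log(N/k)+d^2k\log(ed)\big).
\end{equation}
This suggests that volumes cost more measurements than lengths. It does not tell us whether the extra cost is unavoidable, or how large it really is.

Other results improve (\ref{shi}) when $d=k$. Following Magen \cite{Magen}, Magen and Zouzias \cite{MZ} showed that $O(k^2\eps^{-2}\log N)$ dimensions suffice to preserve the volumes of all $k$-subsets of $N$ points within $1\pm\eps$. That bound is used in fast volume sampling \cite{DR}. The preservation of chordal distances and of individual principal angles was studied in \cite{LG,XLG,JLG}. To our knowledge, all earlier bounds for $k$-dimensional volumes or products of principal sines in the sparse model are at least quadratic in $k$.

Lower bounds are well developed for lengths \cite{Welch,Alon,SB}, and the optimal dimension in the Johnson--Lindenstrauss lemma is now known in all parameter ranges \cite{LN,AK,Jain}. These results do not apply directly to volumes, since a matrix that preserves $k$-dimensional volumes need not satisfy any RIP. For example, the Gram matrix $\bm I+\alpha\bm 1\bm 1^T$ has equal $k\times k$ principal minors, while its principal submatrices are arbitrarily ill-conditioned. Cahill and Casazza \cite{CC} studied Parseval frames whose $k$-subsets have exactly equal volumes. Our question concerns approximate equality and arbitrary matrices.

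This paper makes three contributions. All are sharp up to constant factors in the range
\begin{equation}\label{range}
k\ge2,\qquad 0<\eps\le1,\qquad (k^3/\eps^2)^{1+\gamma}\le N\le e^k,
\end{equation}
where $\gamma>0$ is fixed and $\eps$ is the permitted error in the logarithm of the volume.

First, we prove that the least number of measurements preserving $k$-dimensional volumes is
\begin{equation}\label{law}
M\asymp\frac{k^{3/2}\sqrt{\log N}}{\eps}.
\end{equation}
The upper bound is a short consequence of a classical formula for random Gram determinants \cite{Rouault}. The main result is the converse, which makes no assumption on the matrix.

Second, we prove that (\ref{law}) also governs the product of principal sines between coordinate subspaces with disjoint supports.

Third, we find the optimal number of measurements for every volume dimension $d\le k$. It is not monotone in $d$: for fixed $\eps$ it rises to order $k^3$ at $d=k/2$ and then falls to (\ref{law}).

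Several ingredients of the converse are classical. We use the stability of determinantal polynomials \cite{BB,Wagner}, the lifting $\bm\phi\mapsto\bm\phi\bm\phi^T$ from Gerzon's bound on equiangular lines \cite{LS}, and the trace inequality behind the bounds of Welch and Alon \cite{Welch,Alon}. The factor $\sqrt{\log N}$ comes from a change of measure, as in lower bounds for large deviations. The new part is the passage from nearly equal minors of order $k$ to a kernel in two indices to which the trace inequality applies.

Bold letters denote matrices and signal vectors. The columns of $\bm\Phi$ are $\bm\phi_1,\dots,\bm\phi_N$, and $\bm\Phi_S$ is the submatrix indexed by $S\subset[N]=\{1,\dots,N\}$. Weight vectors on $[N]$ are written in plain type, with $w(S)=\sum_{a\in S}w_a$. We put $x_+=\max\{x,0\}$. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise.

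Section II collects the background. Section III states and discusses the theorems, Section IV proves them, and Section V concludes. Four auxiliary lemmas are proved in the appendices.

\section{Preliminary Background}

\subsection{Volumes and Principal Angles}

The volume of $\bm X\in\R^{N\times d}$ is $\Vol(\bm X)=\sqrt{\det(\bm X^T\bm X)}$. For $\bm X$ of rank $d$, the ratio $\Vol(\bm\Phi\bm X)/\Vol(\bm X)$ depends only on the column span of $\bm X$. Let $|S|=k$, and let $s_1\ge\dots\ge s_k$ be the singular values of $\bm\Phi_S$. If the nonzero rows of $\bm X$ lie in $S$, then
\begin{equation}\label{extreme}
\prod_{i=1}^d s_{k+1-i}\le\frac{\Vol(\bm\Phi\bm X)}{\Vol(\bm X)}\le\prod_{i=1}^d s_i,
\end{equation}
and both bounds are attained \cite{Bhatia}.

If $S,T$ are disjoint $k$-sets and $\bm\Phi_{S\cup T}$ has rank $2k$, the principal angles $\theta_i(S,T)$ between the ranges of $\bm\Phi_S$ and $\bm\Phi_T$ satisfy \cite{Miao}
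\begin{equation}\label{sines}
\prod_{i=1}^k\sin\theta_i(S,T)=\frac{\Vol(\bm\Phi_{S\cup T})}{\Vol(\bm\Phi_S)\Vol(\bm\Phi_T)}.
\end{equation}
Before compression this product equals $1$.

\subsection{The Volume Polynomial}

For a tuple of indices, define
\[
Z_n(a_1,\dots,a_n)=\det\big(\langle\bm\phi_{a_i},\bm\phi_{a_j}\rangle\big)_{i,j\le n}.
\]
This squared volume is symmetric and nonnegative, and it vanishes if an index is repeated. Identifying $a$ with the $a$th coordinate vector, we extend $Z_n$ to a symmetric multilinear form on $\R^N$. Inside $Z_n$, the symbol $w^j$ means that the argument $w$ is repeated $j$ times. Thus, for probability vectors $w_1,\dots,w_n$, the number $Z_n(w_1,\dots,w_n)$ is the mean squared volume of $n$ independently sampled columns.

Put $\bm\Sigma(w)=\sum_aw_a\bm\phi_a\bm\phi_a^T$. By the Cauchy--Binet formula,
\begin{equation}\label{CB}
\det\big(z\bm I_M+\bm\Sigma(w)\big)=\sum_{n=0}^M z^{M-n}\,\frac{Z_n(w^n)}{n!}.
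\end{equation}
By polarization, $Z_n$ depends on each argument $w$ only through $\bm\Sigma(w)$, which lies in a space of dimension $M(M+1)/2\le M^2$. We also need the following consequence of the theory of stable polynomials.

\begin{Lemma}\label{roots}
Let $\mu\in\R^N$ have positive entries and let $\sigma\in\R^N$. Let $u_1,\dots,u_j$ be nonnegative vectors, $0\le j<n$, such that $Z_n(u_1,\dots,u_j,\mu^{n-j})>0$. Then there are real numbers $\lambda_i$ with
\[
\frac{Z_n\big(u_1,\dots,u_j,(\mu+t\sigma)^{n-j}\big)}{Z_n(u_1,\dots,u_j,\mu^{n-j})}=\prod_{i=1}^{n-j}(1+t\lambda_i).
\]
They satisfy
\[
\sum_i\lambda_i^2\le\Lambda(\sigma):=-\frac{d^2}{dt^2}\log Z_n\big((\mu+t\sigma)^n\big)\Big|_{t=0}.
\]
If $\mu+\sigma\ge0$, then every $\lambda_i\ge-1$.
\end{Lemma}

The proof is in Appendix \ref{AppRoots}.

\section{Main Results}

\subsection{Stable Embeddings of the Sparse Model}

The first definition is Definition 3 of \cite{Shi}, applied to the family of coordinate subspaces. The second is the corresponding form of the property in Theorem 2 of \cite{Shi}.

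\begin{Def}
Let $1\le d\le k\le N$. A matrix $\bm\Phi\in\R^{M\times N}$ is a \textit{$(k,d,\eps)$-volume embedding} if there is $A\in\R$ such that
\[
\left|\log\frac{\Vol(\bm\Phi\bm X)}{\Vol(\bm X)}-A\right|\le\eps
\]
for every $\bm X\in\R^{N\times d}$ of rank $d$ with at most $k$ nonzero rows. The least $M$ for which such a matrix exists is denoted by $M^*(k,d,N,\eps)$.
\end{Def}

For $d=k$, the condition says that $|\log\Vol(\bm\Phi_S)-A|\le\eps$ for all $k$-sets $S$.

\begin{Def}
Let $2k\le N$. A matrix $\bm\Phi$ is a \textit{$(k,\eps)$-sine embedding} if any $2k$ of its columns are linearly independent and there is $A\in\R$ such that
\[
\Big|\log\prod_{i=1}^k\sin\theta_i(S,T)-A\Big|\le\eps
\]
for all disjoint $k$-sets $S,T$.
\end{Def}

We state the lower bounds under the condition
\begin{equation}\label{cond}
0<\eps\le1,\qquad \ell_0\le\ell\le k,\qquad N\ge e^{\ell}k^3/\eps^2,
\end{equation}
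where $\ell_0$ is a sufficiently large absolute constant. In the range (\ref{range}) we may take $\ell=\frac{\gamma}{1+\gamma}\log N$. If this number is below a given constant, then $N$, $k$ and $1/\eps$ are bounded in terms of $\gamma$, and lower bounds up to constant factors are trivial.

\subsection{The Optimal Volume-Based Embedding}

\begin{Theorem}\label{ThmVol}
(a) Under (\ref{cond}), every $(k,k,\eps)$-volume embedding satisfies
\[
M\ge c\,k^{3/2}\sqrt{\ell}/\eps .
\]
(b) Let $0<\eps\le1$, $t>0$ and $u=k\log(eN/k)+t$. Suppose that
\begin{equation}\label{upper}
M\ge C(k\sqrt u+u)/\eps .
\end{equation}
Then a matrix with independent columns, uniform on the unit sphere of $\R^M$, is a $(k,k,\eps)$-volume embedding with probability at least $1-2e^{-t}$. Its center is
\[
A_k=\frac12\sum_{i=0}^{k-1}\Big[\psi\Big(\frac{M-i}2\Big)-\psi\Big(\frac M2\Big)\Big],
\]
where $\psi$ is the digamma function.

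Consequently, $M^*(k,k,N,\eps)\asymp k^{3/2}\sqrt{\log N}/\eps$ in the range (\ref{range}), with constants depending only on $\gamma$.
\end{Theorem}

We add some comments.

1) Part (a) is a rank bound. Under (\ref{cond}), an $N\times N$ real positive semidefinite matrix whose $k\times k$ principal minors all lie in $[1,1+\eps]$ has rank at least $ck^{3/2}\sqrt\ell/\eps$. The columns of $\bm\Phi$ are arbitrary, so the bound also applies to nonlinear maps of the $N$ coordinate vectors.

2) Matrices with i.i.d.\ $\mathcal N(0,1/M)$ entries are not optimal. Assume (\ref{range}), let $N$ be large, and let $M\ge k$, as is necessary. By the standard lower bound for chi-square tails, a column has length at least $1+c\sqrt{(\log N)/M}$ with probability at least $N^{-1/2}$. With probability tending to one, there are therefore $k$ such columns, and also $k$ columns of length at most $1$. Directions are independent of lengths. Hence, with conditional probability at least $1/2$, the log-volumes of these two sets differ by at least $ck\sqrt{(\log N)/M}$. Success with probability $2/3$ thus requires $M\ge ck^2\eps^{-2}\log N$, which is the order in \cite{MZ}.

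3) The common factor $e^A$ allowed in \cite{Shi} matters. For unit columns and $M\le N$, Maclaurin's inequality bounds the mean of $\Vol(\bm\Phi_S)^2$ over all $k$-sets by
\[
\prod_{i<k}\frac{1-i/M}{1-i/N}\le\exp\Big(-\binom k2\Big(\frac1M-\frac1N\Big)\Big).
\]
Insisting on both unit columns and $A=0$ would therefore cost order $k^2/\eps$ measurements in the range (\ref{range}). When $A$ is free, this averaging argument gives no information, and one must bound the fluctuation of the volumes from below.

\subsection{The Product of Principal Sines}

\begin{Theorem}\label{ThmSin}
(a) Under (\ref{cond}), every $(k,\eps)$-sine embedding satisfies $M\ge c\,k^{3/2}\sqrt\ell/\eps$.

(b) Let $2k\le N$, $0<\eps\le1$ and $t>0$. If (\ref{upper}) holds with a large enough $C$, then a matrix with i.i.d.\ $\mathcal N(0,1/M)$ entries is a $(k,\eps)$-sine embedding with center $A_{2k}-2A_k$, with probability at least $1-4e^{-t}$.
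\end{Theorem}

The center is the one computed in \cite{Shi}. In the range (\ref{range}), Gaussian matrices are thus optimal among all matrices for the generalized distance of that paper. The obstruction in comment 2) disappears because (\ref{sines}) does not depend on the lengths of the columns.

\subsection{Volumes of Every Dimension}

\begin{Theorem}\label{ThmAll}
Assume (\ref{range}), let $1\le d\le k$, and put $r=\min\{d,k-d\}$. Then, with constants depending only on $\gamma$,
\begin{equation}\label{all}
M^*(k,d,N,\eps)\asymp\frac{kr(r+\log N)}{\eps^2}+\frac{d\sqrt{k\log N}}{\eps}.
\end{equation}
The upper bound is attained by Gaussian matrices with normalized columns.
\end{Theorem}

For $d=1$ this is the familiar RIP rate. For $d\le k/2$ and fixed $\eps$, it shows that (\ref{shi}) is optimal among all matrices apart from the factor $\log(ed)$. As $d$ approaches $k$, the first term disappears and Theorem \ref{ThmVol} determines the answer.

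\section{Proof of the Main Theorems}

\subsection{Proof of Theorem \ref{ThmVol}}

We begin with two elementary lemmas, proved in Appendix \ref{AppElem}. The first bounds the derivative of a real-rooted polynomial independently of its degree.

\begin{Lemma}\label{flat}
Let $P(t)=\prod_i(1+t\lambda_i)$ with real $\lambda_i$. If $e^{-\eta}\le P(t)\le e^{\eta}$ on $[0,1]$, then $|P'(0)|\le\eta+4(e^{3\eta}-1)$.
\end{Lemma}

We say that $Z_n$ has \textit{exchange constant} $K\ge1$ if any $n$ columns are linearly independent and
\[
Z_n(U,a)\le K Z_n(U,b)
\]
for all $U\in[N]^{n-1}$, all $a$, and all $b$ not occurring in $U$.

\begin{Lemma}\label{exch}
Suppose that $Z_n$ has exchange constant $K$. Let $w,w_1,\dots,w_n$ be probability vectors with entries at most $\delta\le1/(2n)$, and let $a\in[N]$.

(i) $Z_n(u_1,\dots,u_{n-1},a)\le2K\,Z_n(u_1,\dots,u_{n-1},w)$ for all nonnegative vectors $u_i$.

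(ii) $Z_n(w^n)\le2K\,Z_n(a,w^{n-1})$.

(iii) In the expansion of $Z_n(w_1,\dots,w_n)$ as a sum over tuples, those meeting a given set of $j$ indices carry at most a fraction $2Knj\delta$ of the total.
\end{Lemma}

The lower bounds in Theorems \ref{ThmVol} and \ref{ThmSin} both follow from the next statement.

\begin{Prop}\label{key}
For every $K\ge1$ there are $c_K,\ell_K>0$ with the following property. Let $0<\eps\le1$, $\ell_K\le\ell\le m$ and $N\ge e^\ell m^3/\eps^2$. Let $D\le Km^2/\eps$ be a positive integer, and call a probability vector \textit{spread} if its entries are at most $1/D$. Suppose that

(H1) $Z_{2m}$ has exchange constant $K$;

(H2) $Z_{2m}(T,w^m)\le e^{K\eps}Z_{2m}(T,v^m)$ for all $T\in[N]^m$ and all spread $v,w$.

\noindent Then $M\ge c_K\,m^{3/2}\sqrt\ell/\eps$.
\end{Prop}

The proof has four steps: choosing a reference measure, bounding the effect of one column, changing the measure, and applying a rank inequality. In these steps $n=2m$, $Z=Z_n$, and constants may depend on $K$. We take $\ell_K$ large, so that $m$ is large too. In particular,
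\begin{equation}\label{delta}
\delta:=\frac{e^{\ell/2}}N\le e^{-\ell/2}\frac{\eps^2}{m^3}\le\min\Big\{\frac1{2D},\frac1{2n}\Big\},\qquad N\ge2D.
\end{equation}

\subsubsection{Step 1. The Reference Measure}

For a positive vector $\mu$, write $\|\sigma\|_\mu^2=\sum_a\sigma_a^2/\mu_a$. We look for a measure at which the curvature $\Lambda$ of Lemma \ref{roots} is small.

\begin{Lemma}\label{measure}
There are a positive probability vector $\mu$ with entries at most $\delta$ and a set $V$ with $\mu(V)\ge1/2$ such that
\[
\Lambda(\sigma)\le\frac{16K\eps}{\ell}\,\|\sigma\|_\mu^2\qquad\text{for all }\sigma\in\mathcal H,
\]
where $\mathcal H$ is the space of vectors supported on $V$ whose entries sum to zero.
\end{Lemma}

\begin{IEEEproof}
Let $\Delta$ be the set of probability vectors with entries at most $\delta$. Each $w\in\Delta$ is spread and has at least $n$ nonzero entries. Hence $F(w)=\log Z(w^n)$ is smooth near $\Delta$. Averaging (H2) over $T$ twice gives
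\[
Z(w^n)\le e^{K\eps}Z(w^m,v^m)\le e^{2K\eps}Z(v^n)\qquad(v,w\in\Delta).
\]
So $F$ varies by at most $2K\eps$ on $\Delta$.

Put $H(w)=\sum_aw_a\log(Nw_a)$ and $\beta=16K\eps/\ell$, and let $\mu$ minimize $F+\beta H$ on $\Delta$. All entries of $\mu$ are positive. Otherwise, moving toward the uniform vector would change $H$ with slope $-\infty$ and $F$ with finite slope. Comparison with the uniform vector gives $H(\mu)\le2K\eps/\beta=\ell/8$.

Let $V=\{a:\mu_a<\delta\}$. Since $x\log x\ge-1$, we have $H(\mu)\ge\frac\ell2(1-\mu(V))-1$. Thus $\mu(V)\ge1/2$ once $\ell\ge8$. For $\sigma\in\mathcal H$, the vector $\mu+t\sigma$ belongs to $\Delta$ for all small $|t|$. The second derivative of $F+\beta H$ along this line at $t=0$ is $-\Lambda(\sigma)+\beta\|\sigma\|_\mu^2$, and it is nonnegative by minimality.
\end{IEEEproof}

Fix $\mu$ and $V$, and rescale $\bm\Phi$ so that $Z(\mu^n)=1$. This affects neither the hypotheses nor $\Lambda$. Define a linear form and a bilinear form by
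\[
q(u)=Z(u,\mu^{n-1}),\qquad R(u,v)=q(u)q(v)-Z(u,v,\mu^{n-2}).
\]
By Lemma \ref{exch}(i), $0<q(b)\le2K$ for every index $b$. Also,
\begin{equation}\label{Rfacts}
R(b,b)=q(b)^2,\qquad \rank R\le M^2,
\end{equation}
since $Z$ vanishes on repeated indices and $R(u,v)$ depends on $u$ only through $\bm\Sigma(u)$.

\subsubsection{Step 2. The Effect of One Column}

Let $T=(a_1,\dots,a_m)$ be a random tuple with distribution
\[
\pi(T)=\mu_{a_1}\cdots\mu_{a_m}\,Z(T,\mu^m).
\]
In Steps 2 and 3, $\E$ denotes expectation under $\pi$. For $\pi(T)>0$, put
\[
q_T(b)=\frac{Z(T,b,\mu^{m-1})}{Z(T,\mu^m)}.
\]
Lemma \ref{exch}(i) gives $0\le q_T(b)\le2K$.

\begin{Lemma}\label{column}
There are $0<\rho\le C\eps/m$ and $V'\subset V$ with $\mu(V')\ge1/4$ such that, for every $b\in V'$,
\[
\E\big(|q_T(b)-1|-\rho\big)_+^2\le Ce^{-\ell/2}\eps^2/m^2 .
\]
\end{Lemma}

\begin{IEEEproof}
Fix $T$ with $\pi(T)>0$ and write $x_b=q_T(b)-1$. Let $\nu$ be uniform on any set $B$ of $D$ indices. The polynomial
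\[
P(t)=Z\big(T,(\mu+t(\nu-\mu))^m\big)\big/Z(T,\mu^m)
\]
is real-rooted by Lemma \ref{roots}. By (H2), it lies between $e^{-K\eps}$ and $e^{K\eps}$ on $[0,1]$. Since $P'(0)=\frac mD\sum_{b\in B}x_b$, Lemma \ref{flat} gives
\begin{equation}\label{avg}
\Big|\frac1D\sum_{b\in B}x_b\Big|\le\rho:=\frac{C\eps}m\qquad\text{whenever }|B|=D.
\end{equation}

Now let $B$ index the $D$ largest values of $x_b$. By (\ref{avg}), the smallest of these is at most $\rho$. It is also at least $-\rho$, by (\ref{avg}) applied to $D$ indices outside $B$. Therefore
\[
\sum_b(x_b-\rho)_+\le\sum_{b\in B}(x_b+\rho)\le2\rho D.
\]
The same argument applies to $-x_b$. Using $|x_b|\le2K$, $\rho D\le Cm$ and (\ref{delta}), we obtain
\[
\sum_b\mu_b\big(|x_b|-\rho\big)_+^2\le\delta\cdot2K\cdot4\rho D\le Ce^{-\ell/2}\eps^2/m^2 .
\]
Take the expectation over $T$. By Markov's inequality, the indices $b$ for which $\E(|x_b|-\rho)_+^2$ exceeds four times the right side have $\mu$-measure at most $1/4$. Removing them from $V$ gives $V'$.
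\end{IEEEproof}

\subsubsection{Step 3. Change of Measure}

The factor $e^{-\ell/2}$ in Lemma \ref{column} allows us to bias the distribution of $T$ substantially while keeping the mean of $q_T(b)$ close to $1$. Lemma \ref{measure} lets us compute the effect of this bias to first order.

\begin{Lemma}\label{tilt}
For every $b\in V'$ we have $q(b)^2\ge1/2$ and
\[
|R(\sigma,b)|\le\frac{C\eps}{m^{3/2}\sqrt\ell}\,\|\sigma\|_\mu\qquad\text{for all }\sigma\in\mathcal H.
\]
\end{Lemma}

\begin{IEEEproof}
Put $\tau=\sqrt{\ell/(64Km)}\le1/8$. First let $\sigma\in\mathcal H$ satisfy $\|\sigma\|_\mu\le\tau$ and $\nu:=\mu+\sigma\ge0$. Lemma \ref{measure} gives $\Lambda(\sigma)\le\eps/(4m)\le1/4$. Define $L(T)=\prod_{i=1}^m\nu_{a_i}/\mu_{a_i}$. By multilinearity,
\[
\E L=Z(\nu^m,\mu^m),\qquad \E[Lq_T(b)]=Z(b,\nu^m,\mu^{m-1}).
\]
Apply Lemma \ref{roots} to each expression at $t=1$. In both cases $\sum\lambda_i^2\le\Lambda(\sigma)$, so $|\lambda_i|\le1/2$ and $|\log(1+\lambda_i)-\lambda_i|\le\lambda_i^2$. Computing $\sum\lambda_i$ as the derivative at $t=0$, we get
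\begin{align}
\big|\log\E L-mq(\sigma)\big|&\le\frac{\eps}{4m},\label{lin1}\\
\Big|\log\E[Lq_T(b)]-\log q(b)-m\frac{Z(\sigma,b,\mu^{n-2})}{q(b)}\Big|&\le\frac{\eps}{4m}.\label{lin2}
\end{align}

Next put $\tilde\nu_a=\nu_a^2/\mu_a=\mu_a+2\sigma_a+\sigma_a^2/\mu_a$. Apply Lemma \ref{roots} in the direction $\tilde\nu-\mu$. Since $\tilde\nu\ge0$, the resulting factors satisfy $0\le1+\lambda_i\le e^{\lambda_i}$, and so
\[
\E L^2=Z(\tilde\nu^m,\mu^m)\le e^{mq(\tilde\nu-\mu)}\le e^{2mq(\sigma)+2Km\tau^2}.
\]
With (\ref{lin1}), this gives $\E L^2\le2e^{\ell/32}(\E L)^2$. The Cauchy--Schwarz inequality and Lemma \ref{column} now yield
\begin{equation}\label{ratio}
\left|\frac{\E[Lq_T(b)]}{\E L}-1\right|\le\rho+\Big(2e^{\ell/32}\,\E\big(|q_T(b)-1|-\rho\big)_+^2\Big)^{1/2}\le\frac{C\eps}m .
\end{equation}
As $m$ is large, the logarithm of this ratio is also at most $C\eps/m$ in absolute value. The case $\sigma=0$ shows that $|\log q(b)|\le C\eps/m$, and hence $q(b)^2\ge1/2$. For general $\sigma$, combining (\ref{lin1}), (\ref{lin2}) and (\ref{ratio}) gives $m|R(\sigma,b)|/q(b)\le C\eps/m$. Therefore
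\begin{equation}\label{Rsmall}
|R(\sigma,b)|\le C\eps/m^2 .
\end{equation}

It remains to remove the assumption $\mu+\sigma\ge0$. Let $\sigma\in\mathcal H$ with $\|\sigma\|_\mu\le\tau$. Its positive and negative parts $\sigma^\pm$ have the same mass $s=\|\sigma\|_1/2\le\tau/2$. Let $\bar\mu$ be $\mu$ conditioned on $V$. The vectors $\sigma^\pm-s\bar\mu$ are the orthogonal projections of $\sigma^\pm$ onto $\mathcal H$ for the norm $\|\cdot\|_\mu$, so their norms are at most $\tau$. They are bounded below by $-\mu$, because $s\le\mu(V)$. Thus (\ref{Rsmall}) holds for both, and with twice the constant for their difference $\sigma$. The lemma follows by homogeneity.
\end{IEEEproof}

\subsubsection{Step 4. The Rank Inequality}

Let $\bm Q=\big(\sqrt{\mu_a\mu_b}\,R(a,b)\big)_{a,b\in V'}$. Let $\bm v$ be the unit vector proportional to $(\sqrt{\mu_a})_{a\in V'}$, and put $\bm B=(\bm I-\bm v\bm v^T)\bm Q$. By (\ref{Rfacts}), $\rank\bm B\le M^2$.

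For a unit vector $\bm x\perp\bm v$, the weights $\sigma_a=\sqrt{\mu_a}\,x_a$, extended by zero, form an element of $\mathcal H$ with $\|\sigma\|_\mu=1$. By Lemma \ref{tilt}, column $b$ of $\bm B$ therefore has norm at most $C\sqrt{\mu_b}\,\eps/(m^{3/2}\sqrt\ell)$. Summing the squares gives
\begin{equation}\label{frob}
\|\bm B\|_F\le\frac{C\eps}{m^{3/2}\sqrt\ell}.
\end{equation}

We now bound the trace from below. First, $\tr\bm Q=\sum_{b\in V'}\mu_bq(b)^2\ge1/8$. Let $u$ agree with $\mu$ on $V'$ and vanish elsewhere. Draw $(a_1,\dots,a_n)$ with probability $\mu_{a_1}\cdots\mu_{a_n}Z(a_1,\dots,a_n)$, and let $X$ count its entries in $V'$. Then $X$ has mean $nq(u)$, and $X(X-1)$ has mean $n(n-1)Z(u,u,\mu^{n-2})$. Nonnegativity of the variance of $X$ gives
\[
R(u,u)\le\frac{q(u)(1-q(u))}{n-1}\le\frac1{4(n-1)}.
\]
Hence $\bm v^T\bm Q\bm v=R(u,u)/\mu(V')\le1/(n-1)$, and $\tr\bm B\ge1/16$ for large $m$. Together with (\ref{frob}), this gives
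\[
\frac1{16}\le\tr\bm B\le\sqrt{\rank\bm B}\;\|\bm B\|_F\le\frac{CM\eps}{m^{3/2}\sqrt\ell},
\]
which proves Proposition \ref{key}.

\medskip
For the upper bounds we use the following lemma, proved in Appendix \ref{AppConc}.

\begin{Lemma}\label{conc}
Let $\bm G\in\R^{M\times k}$, $M\ge2k$, have independent columns uniform on the unit sphere, and singular values $s_1\ge\dots\ge s_k$. For $u>0$ and $0\le r\le k$, each of the following holds with probability at least $1-2e^{-u}$:
\begin{align}
|\log\Vol(\bm G)-A_k|&\le C(k\sqrt u+u)/M,\label{conc1}\\
\max_{|I|=r}\sum_{i\in I}|s_i-1|&\le C(r\sqrt k+\sqrt{ru})/\sqrt M.\label{conc2}
\end{align}
\end{Lemma}

\begin{IEEEproof}[Proof of Theorem \ref{ThmVol}]
(a) Put $m=\lfloor k/2\rfloor$. If $k$ is odd, project all columns onto $\bm\phi_N^\perp$ and delete the last one. The projected columns indexed by a $2m$-set $S$ have volume $\Vol(\bm\Phi_{S\cup\{N\}})/\|\bm\phi_N\|_2$. For either parity we may therefore rescale so that $1\le Z_{2m}\le e^{4\eps}$ on all tuples of distinct indices. This gives (H1) with $K=e^4$.

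Take $D=\lceil4m^2/\eps\rceil$. If $T$ has a repeated index, both sides of (H2) vanish. Otherwise, $m$ independent samples from a spread vector $w$ repeat an index or meet $T$ with probability at most $2m^2/D\le\eps/2$. Thus
\[
e^{-\eps}\le1-\eps/2\le Z_{2m}(T,w^m)\le e^{4\eps},
\]
and (H2) holds. Proposition \ref{key}, with $\ell/3$ in place of $\ell$, gives the claim.

(b) Apply (\ref{conc1}) to each of the $\binom Nk\le e^{u-t}$ matrices $\bm\Phi_S$ and take a union bound.

In the range (\ref{range}), the choice $t=2$ gives $u\le Ck\log N\le Ck^2$. Then $k\sqrt u+u\le Ck^{3/2}\sqrt{\log N}$, so the two bounds match.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{ThmSin}}

The quantity (\ref{sines}) is unchanged when the columns are rescaled individually. Part (b) therefore follows by normalizing the columns and applying Theorem \ref{ThmVol}(b) with accuracy $\eps/3$ at the orders $k$ and $2k$.

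For part (a), we rescale the columns twice and then verify the hypotheses of Proposition \ref{key} with $m=k$. By (\ref{sines}), disjoint $k$-tuples $S,T$ satisfy
\begin{equation}\label{prod}
e^{2A-2\eps}Z_k(S)Z_k(T)\le Z_{2k}(S,T)\le e^{2A+2\eps}Z_k(S)Z_k(T).
\end{equation}
If $(S,T)$ and $(S',T')$ are two ways of halving the same $2k$ distinct indices, it follows that
\begin{equation}\label{regroup}
Z_k(S)Z_k(T)\le e^{4\eps}Z_k(S')Z_k(T').
\end{equation}

\subsubsection{The First Rescaling}

Fix a set $U_0$ of $k-1$ indices. Rescale the other columns so that $Z_k(U_0,a)=1$ for all $a\notin U_0$. Let $(U,a,b)$ consist of $k+1$ distinct indices outside $U_0$. Then (\ref{regroup}), with $S=(U,a)$, $T=(U_0,b)$ and with $a,b$ exchanged on the right, gives $Z_k(U,a)\le e^{4\eps}Z_k(U,b)$. Delete the columns in $U_0$. On the remaining columns, $Z_k$ has exchange constant $K_0=e^4$.

Put $\delta_0=\eps/(4K_0k^2)$, and let $\omega$ be the uniform probability vector. Its entries are at most $\delta_0$ by (\ref{cond}). Define the linear form $g(u)=Z_k(u,\omega^{k-1})/Z_k(\omega^k)$. Lemma \ref{exch}(i) and (ii) give
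\begin{equation}\label{gbound}
1/(2K_0)\le g(a)\le2K_0\qquad\text{for every index }a.
\end{equation}
We claim that every probability vector $\nu$ with entries at most $\delta_0$ satisfies
\begin{equation}\label{power}
1\le\frac{g(\nu)^k\,Z_k(\omega^k)}{Z_k(\nu^k)}\le e^{C\eps}.
\end{equation}

To prove this, let $z_i=Z_k(\nu^i,\omega^{k-i})>0$, and expand $z_iz_{k-i}$ as a sum over pairs of tuples. By Lemma \ref{exch}(iii), intersecting pairs carry at most a fraction $2K_0k^2\delta_0=\eps/2$ of the sum. Each remaining nonzero term has $2k$ distinct indices, of which $k$ are weighted by $\nu$ and $k$ by $\omega$. Regrouping the indices accordingly and using (\ref{regroup}), we find
\begin{equation}\label{zz}
z_iz_{k-i}\le e^{5\eps}z_0z_k .
\end{equation}

The polynomial $\sum_i\binom kiz_it^i=Z_k((\omega+t\nu)^k)$ is real-rooted by Lemma \ref{roots}. By Newton's inequalities, the sequence $(z_i)$ is log-concave. Put $\alpha=(z_0/z_k)^{1/k}$ and $y_i=\alpha^iz_i/z_0$. Since $y_0=y_k=1$, log-concavity gives $y_i\ge1$. Then (\ref{zz}) gives $y_i\le e^{5\eps}$. Hence the real-rooted polynomial
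\[
P(t)=\frac{Z_k\big((\omega+t(\alpha\nu-\omega))^k\big)}{z_0}=\sum_i\binom kit^i(1-t)^{k-i}y_i
\]
lies in $[1,e^{5\eps}]$ on $[0,1]$. By Lemma \ref{flat}, $P'(0)=k(y_1-1)\le C\eps$. Thus $1\le y_1^k\le e^{C\eps}$. As $y_1=\alpha g(\nu)$, this is (\ref{power}).

\subsubsection{The Second Rescaling}

Replace $\bm\phi_a$ by $\bm\phi_a/\sqrt{g(a)}$, and denote the new forms by $\tilde Z$. They still satisfy (\ref{prod}). By (\ref{gbound}), $\tilde Z_k$ has exchange constant $K_1=4K_0^3$. By (\ref{prod}), $\tilde Z_{2k}$ has exchange constant $e^4K_1$. This gives (H1).

Take $D=\lceil4K_1k^2/\eps\rceil$, and let $w$ be spread. The vector $u_a=w_a/g(a)$ satisfies $g(u)=1$. By (\ref{gbound}), it is a positive multiple of a probability vector with entries at most $4K_0^2/D\le\delta_0$. Since the ratio in (\ref{power}) is invariant under scaling of $\nu$,
\[
e^{-C\eps}Z_k(\omega^k)\le\tilde Z_k(w^k)=Z_k(u^k)\le Z_k(\omega^k).
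\]
For a tuple $T$ of $k$ distinct indices, (\ref{prod}) and Lemma \ref{exch}(iii) give
\[
(1-\eps/2)\,e^{2A-2\eps}\le\frac{\tilde Z_{2k}(T,w^k)}{\tilde Z_k(T)\,\tilde Z_k(w^k)}\le e^{2A+2\eps}.
\]
The last two displays imply (H2) with an absolute constant $K$; tuples $T$ with a repeated index are again trivial. At least $N-k\ge e^{\ell-1}k^3/\eps^2$ columns remain. Proposition \ref{key}, with $\ell-1$ in place of $\ell$, completes the proof.

\subsection{Proof of Theorem \ref{ThmAll}}

\subsubsection{The Upper Bound}

Let $M$ be a large constant multiple of the right side of (\ref{all}), and take independent uniform unit columns. Apply (\ref{conc2}) with $u=k\log(eN/k)+2$ and a union bound. With probability at least $1-2e^{-2}$, every $\bm\Phi_S$ and every $r$-set $I$ satisfy $\sum_{i\in I}|s_i-1|\le\eps/4$, and hence $\sum_{i\in I}|\log s_i|\le\eps/2$.

If $d\le k/2$, then $r=d$, and (\ref{extreme}) gives the embedding with $A=0$. If $d>k/2$, each product in (\ref{extreme}) omits $r$ singular values, so its logarithm is within $\eps/2$ of $\log\Vol(\bm\Phi_S)$. By Theorem \ref{ThmVol}(b), the latter is within $\eps/2$ of $A_k$ for all $S$, with probability at least $1-2e^{-2}$. Both events hold together with positive probability.

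\subsubsection{The Lower Bound}

Put $\ell=\frac\gamma{1+\gamma}\log N$. As noted after (\ref{cond}), we may assume $\ell\ge2\ell_0$. A $(k,d,\eps)$-volume embedding is also a $(d,d,\eps)$-volume embedding. For $d>k/2$, Theorem \ref{ThmVol}(a), applied with $d$ and $\ell/2$, therefore gives the second term of (\ref{all}). For $d\le k/2$, that term is dominated by the first. It remains to prove, for $r\ge1$, that
\begin{equation}\label{goal}
M\ge ckr(r+\ell)/\eps^2 .
\end{equation}

We may assume that $A=0$ and $\rank\bm\Phi=M$. Dividing the two extremes in (\ref{extreme}) shows that every $\bm\Phi_S$ with $|S|=k$ satisfies $\sum_{i\le r}\log(s_i/s_{k+1-i})\le2\eps$. In particular $s_1/s_k\le e^2$. Since $A=0$, all $s_i$ then lie in $[e^{-3},e^3]$. It follows that $\sum_{i\le r}(s_i^2-s_{k+1-i}^2)\le C\eps$.

Let $p=\lceil r/4\rceil$. Suppose that $\bm x_1,\dots,\bm x_p,\bm y_1,\dots,\bm y_p$ are orthonormal and supported in one $k$-set. Ky Fan's principle \cite{Bhatia}, applied to the two systems $(\bm x_i\pm\bm y_i)/\sqrt2$, gives an absolute constant $C_1$ such that
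\begin{equation}\label{kyfan}
\sum_{i=1}^p\langle\bm\Phi\bm x_i,\bm\Phi\bm y_i\rangle\le C_1\eps .
\end{equation}

Put $\bm\Sigma=\bm\Phi\bm\Phi^T/N$ and $m=\lfloor k/2\rfloor$. The numbers $\bm\phi_a^T\bm\Sigma^{-1}\bm\phi_a$ have mean $M$. Choose an $m$-set $T$ on which their sum is at most $mM$.

Let $h=1$ if $r\ge\ell$, and $h=\lfloor m/p\rfloor$ otherwise. Put $\kappa=C_1\eps/(p\sqrt h)$. For as long as possible, choose orthonormal vectors $\bm x_1,\bm x_2,\dots$ supported on $T$, and disjoint $h$-sets $B_1,B_2,\dots$ outside $T$, such that
\[
|\langle\bm\Phi\bm x_i,\bm\phi_b\rangle|>\kappa\qquad(b\in B_i).
\]
A suitable unit vector $\bm y_i$ supported on $B_i$ then has $\langle\bm\Phi\bm x_i,\bm\Phi\bm y_i\rangle>C_1\eps/p$. Since $m+ph\le k$, inequality (\ref{kyfan}) shows that fewer than $p$ steps are completed.

Let $W$ be the space of vectors supported on $T$ and orthogonal to the chosen $\bm x_i$, and let $J=T\cup\bigcup_iB_i$. Then $k/4\le\dim W\le k$ and $|J|\le k$. Let $\bm z_b$ be the orthogonal projection of $\bm\Phi^T\bm\phi_b$ onto $W$, so that $\|\bm z_b\|_2\le e^6$. Because the process has stopped, each unit vector $\bm x\in W$ satisfies $|\langle\bm x,\bm z_b\rangle|>\kappa$ for fewer than $h$ indices $b\notin J$.

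If $r\ge\ell$, this says that $\|\bm z_b\|_2\le\kappa\le C\eps/r$ for all $b\notin J$.

If $r<\ell$, then $\kappa\le C\eps/\sqrt{rk}$. Take $\bm x$ uniform on the unit sphere of $W$. Its component along any fixed unit vector of $W$ has density at least $c\sqrt k\,e^{-k\xi^2}$ at $|\xi|\le1/2$. With $s=\frac14\sqrt{\ell/k}$, integration over $[s,2s]$ gives
\[
\mathbb P\big\{|\langle\bm x,\bm z_b\rangle|\ge s\|\bm z_b\|_2\big\}\ge ce^{-\ell}.
\]
Hence at most $Che^\ell$ indices $b\notin J$ have $\|\bm z_b\|_2>\kappa/s$, and $\kappa/s\le C\eps/\sqrt{r\ell}$.

In both cases, using $ke^\ell/N\le\eps^2/k^2$, we obtain
\[
\frac1N\sum_b\|\bm z_b\|_2^2\le\frac{C\eps^2}{r(r+\ell)}+\frac{Cke^\ell}N\le\frac{C\eps^2}{r(r+\ell)}.
\]
Let $\bm Y=\bm\Phi\bm O$, where the columns of $\bm O$ form an orthonormal basis of $W$. The left side above equals $\tr(\bm Y^T\bm\Sigma\bm Y)$. Moreover, $\tr(\bm Y^T\bm Y)\ge e^{-6}k/4$, and $\tr(\bm Y^T\bm\Sigma^{-1}\bm Y)\le mM$ by the choice of $T$. The Cauchy--Schwarz inequality gives
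\[
ck^2\le\big(\tr\bm Y^T\bm Y\big)^2\le\tr(\bm Y^T\bm\Sigma\bm Y)\,\tr(\bm Y^T\bm\Sigma^{-1}\bm Y)\le\frac{CkM\eps^2}{r(r+\ell)}.
\]
This proves (\ref{goal}) and the theorem.

\section{Conclusion}

We have determined the number of measurements needed for volume-based stable embedding of sparse signals, up to constant factors, for every volume dimension and all parameters in the range (\ref{range}). For $k$-dimensional volumes and for the product of principal sines, the answer is $k^{3/2}\sqrt{\log N}/\eps$. Gaussian matrices with normalized columns attain all of these bounds, and no other matrix improves their order.

The optimal order is not determined here for $N$ near or below $k^3/\eps^2$, for $N>e^k$, or for $\eps>1$. The first of these ranges corresponds roughly to $N\le M^2$, where Gerzon's bound no longer excludes equiangular lines. Whether structured matrices can improve the exponent $3/2$ there remains open.

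\appendices

\section{Proof of Lemma \ref{roots}}\label{AppRoots}

The argument is standard; see \cite{BB,Wagner}. A polynomial is \textit{stable} if it has no zero at which all variables have positive imaginary part. Let $p$ be stable. Factoring $p$ in the variable $w_a$ shows that $\operatorname{Im}(\partial_ap/p)\le0$ on this domain. Hence $\operatorname{Im}(\partial_up/p)\le0$ for every direction $u\ge0$. By the open mapping theorem, $\partial_up$ is either stable or identically zero.

The left side of (\ref{CB}) is stable in $(z,w)$, because the matrix has positive definite imaginary part on the domain. Differentiate $M-n$ times in $z$ and let $z\to0$. By Hurwitz's theorem, the nonzero polynomial $Z_n(w^n)$ is stable. Its successive derivatives in the directions $u_1,\dots,u_j$ are nonzero by hypothesis, so they are stable as well. The last one is a positive multiple of $Z_n(u_1,\dots,u_j,w^{n-j})$.

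Let $p$ be any polynomial in this chain. It is homogeneous and stable with nonnegative coefficients. Therefore $p(s\mu-\sigma)=p(\mu)\prod_i(s-\lambda_i)$ with real $\lambda_1\ge\lambda_2\ge\cdots$. Equivalently, $p(\mu+t\sigma)=p(\mu)\prod_i(1+t\lambda_i)$.

If $\partial_up$ is the next polynomial in the chain, the real rational function $s\mapsto(\partial_up/p)(s\mu-\sigma)$ maps the upper half-plane into the lower one. Its zeros and poles therefore interlace. So the numbers $\lambda_i'$ belonging to $\partial_up$ satisfy $\lambda_i\ge\lambda_i'\ge\lambda_{i+1}$. Comparing each nonnegative $\lambda_i'$ with $\lambda_i$, and each negative one with $\lambda_{i+1}$, gives $\sum(\lambda_i')^2\le\sum\lambda_i^2$. At the start of the chain this sum equals $\Lambda(\sigma)$.

Finally, if $\mu+\sigma\ge0$, then $\mu+t\sigma$ has positive entries for $0\le t<1$. Thus $p(\mu+t\sigma)>0$ on this interval, which forces $\lambda_i\ge-1$.

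\section{Proofs of Lemmas \ref{flat} and \ref{exch}}\label{AppElem}

\textit{Lemma \ref{flat}.} Since $P>0$ on $[0,1]$, every $\lambda_i>-1$. We have
\[
1+\sum_i\frac{\lambda_i^2}{4(1+\lambda_i)}\le\prod_i\Big(1+\frac{\lambda_i^2}{4(1+\lambda_i)}\Big)=\frac{P(1/2)^2}{P(1)}\le e^{3\eta}.
\]
For $\lambda>-1$, we also have $0\le\lambda-\log(1+\lambda)\le\lambda^2/(1+\lambda)$. Summing gives $0\le P'(0)-\log P(1)\le4(e^{3\eta}-1)$, and the claim follows.

\textit{Lemma \ref{exch}.} For $U\in[N]^{n-1}$, the indices outside $U$ have $w$-measure at least $1/2$. Averaging the exchange inequality over them gives $Z_n(U,a)\le2KZ_n(U,w)$. Part (i) follows by multilinearity.

For (ii), expand $Z_n(w^{n-1},w)$ in its first $n-1$ arguments. Tuples avoiding $a$ contribute at most $KZ_n(w^{n-1},a)$, by the exchange inequality. Tuples containing $a$ contribute at most $(n-1)w_aZ_n(a,w^{n-1})\le\frac12Z_n(a,w^{n-1})$.

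For (iii), part (i) shows that the tuples with a given index in a given position contribute at most $2K\delta Z_n(w_1,\dots,w_n)$. Sum over the $n$ positions and the $j$ indices.

\section{Proof of Lemma \ref{conc}}\label{AppConc}

By rotation invariance, the squared distance from column $i+1$ to the span of the first $i$ columns has the $\mathrm{Beta}(\frac{M-i}2,\frac i2)$ distribution and is independent of those columns. Thus $X=\log\det(\bm G^T\bm G)$ is a sum of independent logarithms of beta variables \cite{Rouault}. Its cumulant generating function is
\[
\varphi(s)=\log\E e^{sX}=\sum_{i=1}^{k-1}\log\frac{\Gamma(\frac{M-i}2+s)\,\Gamma(\frac M2)}{\Gamma(\frac{M-i}2)\,\Gamma(\frac M2+s)}.
\]
In particular $\E X=2A_k$. Since $|\psi''(x)|\le x^{-2}+2x^{-3}$, for $|s|\le M/8$ we have
\[
\varphi''(s)=\sum_{i=1}^{k-1}\Big[\psi'\Big(\frac{M-i}2+s\Big)-\psi'\Big(\frac M2+s\Big)\Big]\le\frac{Ck^2}{M^2}.
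\]
Chernoff's bound with $s=\pm\frac M8\min\{1,\sqrt u/k\}$ gives (\ref{conc1}).

Let $f(\bm G)$ be the left side of (\ref{conc2}). The columns of $\sqrt M\bm G$ are independent, isotropic and subgaussian, and have length $\sqrt M$. By \cite[Theorem 5.58]{Vershynin}, $\max_i|s_i-1|\le(C\sqrt k+t)/\sqrt M$ with probability at least $1-2e^{-ct^2}$ for every $t>0$. Hence $\E f\le Cr\sqrt{k/M}$.

By Mirsky's inequality \cite{Bhatia}, the vector of singular values is a $1$-Lipschitz function of $\bm G$ in the Frobenius norm. So $f$ is $\sqrt r$-Lipschitz. On a product of unit spheres in $\R^M$, a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-cMt^2}$, regardless of the number of factors \cite{Ledoux}. This gives (\ref{conc2}).

\end{document}
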